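# THE WORST-CASE NUMBER OF DIGITS NEEDED IN THE COARSE SOLVES OF DEFLATED AND BALANCED CONJUGATE GRADIENTS

Claude

*Autonomous unpublished manuscript*

**Abstract.** With exact coarse solves and a special start vector, deflation and balancing generate the same conjugate gradient (CG) iterates. So do two variants with one coarse solve per step, reduced balancing and adapted deflation (A-DEF2). We determine how much of this equivalence survives if the coarse matrix is replaced by a fixed symmetric positive definite approximation of relative accuracy $\delta$, all other operations being exact. We assume that the one-level preconditioned matrix has no eigenvalue above 2 and that the nonzero eigenvalues of the deflated matrix are at least $1/\kappa$. For all large $\kappa$ and small $\delta$ we construct such a problem on which the relative $A$-norm error of A-DEF2, run with the standard CG recurrences, stays above $c\,\delta^{C/\sqrt\kappa}$ forever. Together with a matching upper bound this shows that, for large $\kappa$ and a small tolerance $\varepsilon$, A-DEF2 needs in the worst case on the order of $\sqrt\kappa\log(1/\varepsilon)$ correct digits in the coarse solve. For approximations that overestimate the coarse matrix, deflation and reduced balancing need only on the order of $\log(\kappa/\varepsilon)$ digits, although they are regarded as less robust. For the same approximations we give a modification of deflation that uses one coarse solve per step, has the same iterates in the exact case, and keeps the CG rate for every fixed $\delta<1$.

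**Key words.** deflation, balancing, inexact coarse solves, conjugate gradients, lower bounds

**AMS subject classifications.** 65F10, 65F08, 65N55

## 1. Introduction.

We consider the preconditioned conjugate gradient method (PCG) for a linear system

$$Ax=b$$

with a symmetric positive definite (SPD) matrix $A\in\mathbb R^{n\times n}$. A two-level method combines an SPD preconditioner $M$ with a coarse space, spanned by the columns of a matrix $Z\in\mathbb R^{n\times r}$ of rank $r<n$. Let $E=Z^TAZ$ and $Q=ZE^{-1}Z^T$. The deflation projection [10] and the balancing preconditioner [6] are

$$P_D=I-AQ,\qquad P_B=P_D^TM^{-1}P_D+Q .$$

Nabben and Vuik [8] proved that the spectrum of $P_BA$ arises from that of $M^{-1}P_DA$ by moving $r$ eigenvalues from zero to one. They also proved that balancing with start vector $Qb$ has the same iterates as deflation. Their experiments with a perturbed $E^{-1}$ showed a trade-off. Balancing tolerates the perturbation but takes two coarse solves per step, whereas deflation takes one and is sensitive. They reported the same sensitivity for the cheap implementation of balancing.

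To study this trade-off, let $\tilde E$ be a fixed SPD approximation of $E$, and put

$$\tilde Q=Z\tilde E^{-1}Z^T,\qquad \tilde P=I-A\tilde Q,\qquad \Delta=I-E^{1/2}\tilde E^{-1}E^{1/2}.$$

We call the coarse solve *$\delta$-accurate* if $\|\Delta\|_2\le\delta<1$. We call it *one-sided* if $\tilde E-E$, or equivalently $\Delta$, is positive semidefinite.

*Deflation* applies PCG with preconditioner $M^{-1}$ and start vector zero to $\tilde PA\tilde x=\tilde Pb$, and returns $x_k=\tilde Qb+\tilde P^T\tilde x_k$. Three other methods apply PCG to $Ax=b$ with $x_0=\tilde Qb$. Their preconditioners are

$$
\begin{aligned}
&\tilde P^TM^{-1}\tilde P+\tilde Q&&\text{(balancing)},\\
&\tilde P^TM^{-1}&&\text{(reduced balancing)},\\
&\tilde P^TM^{-1}+\tilde Q=M^{-1}+\tilde Q(I-AM^{-1})&&\text{(A-DEF2)}.
\end{aligned}
$$

The last two can be applied with one coarse solve. For $\tilde E=E$ all four methods have the same iterates [8, 13, 14].

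A-DEF2 was recommended by Tang, Nabben, Vuik, and Erlangga [13] as a way out of the trade-off, since in their experiments it was about as robust as balancing. Eigenvalue estimates for inexact coarse solves are given in [7] for deflation, in [15] for deflation and adapted deflation, and in [9] for domain decomposition preconditioners of balancing type. But the A-DEF2 preconditioner is not symmetric, so its eigenvalues do not determine the behavior of PCG. For deflation, Kahl and Rittich [5] derive inner tolerances from the theory of inexact Krylov methods with full orthogonalization. We are not aware of earlier matching upper and lower bounds on the coarse accuracy that these PCG iterations need.

We prove such bounds on the class $\mathcal P(\kappa)$, $\kappa\ge1$, of all problems $(A,M,Z)$ with

$$\lambda_n(M^{-1}A)\le2,\qquad \lambda_{r+1}(M^{-1}P_DA)\ge1/\kappa ,\tag{1.1}$$

where eigenvalues are ordered increasingly. With exact coarse solves, all four methods reach a relative $A$-norm error $\varepsilon$ on this class in $O(\sqrt\kappa\log(1/\varepsilon))$ steps.

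Our main result is Theorem 3.3. For all large $\kappa$ and small $\delta$ it gives a problem in $\mathcal P(\kappa)$, with a single coarse vector, on which the relative error of A-DEF2 never falls below $c\,\delta^{C/\sqrt\kappa}$. In particular, a condition number of order $\log^2(1/\delta)$ suffices to keep the error above an absolute constant. The number of correct digits in the coarse solve must therefore be proportional to the usual bound on the *number of iterations*. For one-sided solves, deflation and reduced balancing need only order $\log(\kappa/\varepsilon)$ digits. Thus the term $\tilde Q$, which is meant to stabilize reduced balancing, makes it exponentially more sensitive in the worst case.

The trade-off can nevertheless be avoided. For one-sided solves, adding one vector to the preconditioned residual of deflation gives a method that keeps the CG rate for every fixed $\delta<1$.

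Throughout, PCG means the standard algorithm, as stated in [8, section 3], in exact arithmetic. Restarted and flexible variants are not considered. In our examples $M$ and $b$ are constructed for the purpose, and the constants are not optimized, so the examples do not contradict the experiments in [13].

Section 2 collects preliminary results. The lower bounds are proved in section 3 and the upper bounds in section 4. Section 5 contains the modified method and the resulting comparison.

## 2. Notation and preliminary results.

We write $\|\cdot\|$ and $(\cdot,\cdot)$ for the Euclidean norm and inner product, and $\preceq$ for the semidefinite order. The set of polynomials $\pi$ of degree at most $k$ with $\pi(0)=1$ is denoted by $\Pi_k$, and

$$\phi_k(t)=2\left(\frac{\sqrt t-1}{\sqrt t+1}\right)^k .$$

All constants in $O(\cdot)$ are absolute.

**2.1. A normal form.** Choose $V$ with $V^TAV=I$ whose first $r$ columns are $ZE^{-1/2}$. Multiply iterates by $V^{-1}$ and residuals by $V^T$. PCG is invariant under this change of basis. The matrix $A$ becomes $I$, so the $A$-norm becomes the Euclidean norm and residuals coincide with errors. Furthermore, $M^{-1}$ and $\tilde P$ become

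$$B=V^{-1}M^{-1}V^{-T}=\begin{pmatrix}B_{11}&G^T\\G&S\end{pmatrix},\qquad R=\begin{pmatrix}\Delta&0\\0&I\end{pmatrix},$$

and $\tilde Q$ becomes $I-R$. The nonzero eigenvalues of $M^{-1}P_DA$ are the eigenvalues of $S$. Hence (1.1) reads

$$0\prec B\preceq2I,\qquad S\succeq\kappa^{-1}I .\tag{2.1}$$

Conversely, every such $B$ and every symmetric $\Delta$ with $\|\Delta\|<1$ occur: take $A=I$, $M=B^{-1}$, $Z=(I_r,0)^T$, and $\tilde E^{-1}=I-\Delta$. All proofs use this normal form.

**2.2. The recurrences.** For $A=I$, PCG with a preconditioner $H$ starts with $p_0=Hr_0$ and computes

$$\rho_j=(r_j,Hr_j),\quad \alpha_j=\frac{\rho_j}{\|p_j\|^2},\quad r_{j+1}=r_j-\alpha_jp_j,\quad \beta_j=\frac{\rho_{j+1}}{\rho_j},\quad p_{j+1}=Hr_{j+1}+\beta_jp_j .\tag{2.2}$$

Always $r_k=\pi(H)r_0$ for some $\pi\in\Pi_k$. If $H$ is SPD on an invariant subspace containing $r_0$, then $\pi$ minimizes $\|\pi(H)r_0\|$. In that case $\|r_k\|\le\phi_k(t)\|r_0\|$, where $t$ is the condition number on the subspace.

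Balancing, reduced balancing, and A-DEF2 are (2.2) with $r_0=Rx$ and, respectively,

$$H=RBR+I-R,\qquad H=RB,\qquad H=RB+I-R .\tag{2.3}$$

For deflation, $x-x_k=R(x-\tilde x_k)=\pi(RB)Rx$ with $\pi\in\Pi_k$. If the solve is one-sided, multiply the errors $x-\tilde x_j$ and the search directions of deflation by $R^{1/2}$. The resulting vectors $\hat r_j,\hat p_j$ satisfy (2.2) with $H=K_0$, where

$$K_0=R^{1/2}BR^{1/2},\qquad \hat r_0=R^{1/2}x,\qquad x-x_k=R^{1/2}\hat r_k .\tag{2.4}$$

Note that $K_0$ is SPD on the range of $R$.

With $q_j=p_j/\rho_j$ and $q_{-1}=0$, the recurrences (2.2) become

$$q_j=q_{j-1}+\frac{Hr_j}{\rho_j},\qquad r_{j+1}=r_j-\frac{q_j}{\|q_j\|^2}.\tag{2.5}$$

They are unchanged if $H$ is multiplied by a positive number, or if all pairs $(r_j,q_j)$ are replaced by $(r_j/t,\,tq_j)$. The following lemma does not require $H$ to be symmetric.

LEMMA 2.1. *Start* (2.5) *with any $q_{-1}\perp r_0$. As long as the numbers $\rho_j$ are nonzero, the recurrence is well defined and*

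$$(r_j,q_j)=1,\qquad (r_{j+1},q_j)=0,\qquad \|r_{j+1}\|^2=\|r_j\|^2-\|q_j\|^{-2}.$$

*Proof.* If $(r_j,q_{j-1})=0$, the first equation in (2.5) gives $(r_j,q_j)=1$. So $q_j\ne0$, and $r_{j+1}$ is the orthogonal projection of $r_j$ onto $q_j^\perp$. The claim follows by induction. ∎

## 3. Lower bounds for the errors.

We first confirm the sensitivity reported in [8]. Thereafter we turn to A-DEF2.

**3.1. Deflation and reduced balancing.**

THEOREM 3.1. *Let $\kappa\ge1$, $0<\delta<1$, and $N\ge1$. There are a problem in $\mathcal P(\kappa)$ and a vector $b\neq0$ such that, for $\tilde E^{-1}=(1-\delta)E^{-1}$, all iterates $x_k$, $k\le N$, of deflation and of reduced balancing satisfy*

$$\|x-x_k\|_A\ge\tfrac12\min\{1,\delta\sqrt\kappa\}\,\|x\|_A .$$

*Proof.* Put $\sigma=\kappa^{-1/2}$, $R_0=\operatorname{diag}(\delta,1)$, and

$$v=(\sqrt{1-\sigma^2},\ \sigma)^T,\qquad w=(-\sigma,\ \sqrt{1-\sigma^2})^T,\qquad y=R_0^{-1}w .$$

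For $i=0,\dots,N$ let $t_i=t^{i+1}$ and $B_i=vv^T+t_i\,yy^T/(y,w)$. Since $(v,w)=0$ and $(y,w)>0$, each $B_i$ satisfies (2.1) if $t>0$ is small. Moreover, $B_iw=t_iy$, that is, $y^TR_0B_i=t_iy^T$.

Let $l_i=\prod_{j\ne i}t_j/(t_j-t_i)$. As $t\to0$ we have $l_N\to1$ and $l_i\to0$ for $i<N$. So we may assume $\sum|l_i|\le\sqrt2$. Put $\omega_i=|l_i|/\sum_j|l_j|$. For $\pi\in\Pi_N$, Lagrange interpolation gives $\sum l_i\pi(t_i)=1$. Hence $\sum\omega_i\pi(t_i)^2\ge1/2$ by the Cauchy–Schwarz inequality.

Let $B$ be the direct sum of the $B_i$, with the first coordinate of each block coarse. Let $x$ be the unit vector with blocks $\sqrt{\omega_i}\,w$. For both methods the error is $\pi(RB)Rx$ with $\pi\in\Pi_N$. The inner product of its $i$th block with $y$ is $\sqrt{\omega_i}\,\pi(t_i)$. Therefore

$$\|x-x_k\|^2\ge\frac1{2\|y\|^2}\ge\frac1{2(1+\delta^{-2}\kappa^{-1})}\ge\frac14\min\{1,\delta^2\kappa\}.\qquad∎$$

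**3.2. A trapping region.** The example for A-DEF2 combines two known effects. The first is the growth of a small perturbation of the special start vector, observed in [8, section 4.1] for a badly scaled problem. The second is that the coefficient $\beta_j$ in (2.2) can produce long runs of tiny steps. This was analyzed by Powell [12] for the Fletcher–Reeves method, and stalling with nonsymmetric preconditioners was observed in [1].

We need a form of the second effect that is permanent and stable under the addition of any number of slow components. Let

$$F_0=\begin{pmatrix}1&0\\ \frac12&1\end{pmatrix},\qquad J=\begin{pmatrix}0&-1\\1&0\end{pmatrix},\qquad \Sigma=\begin{pmatrix}\frac98&-\frac14\\-\frac14&1\end{pmatrix}.$$

The eigenvalues of $\Sigma$ lie in $[3/4,11/8]$. For $u=(u^{(1)},u^{(2)})^T$ one checks that

$$\tfrac34\|u\|^2\le(u,F_0u)\le\tfrac54\|u\|^2,\qquad (F_0u,Ju)=\tfrac12(u^{(1)})^2,\qquad \Sigma F_0=I+\tfrac14J .\tag{3.1}$$

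LEMMA 3.2. *There are absolute constants $\eta_0,\gamma>0$ with the following property. Let $H=F\oplus T$, where $\|F-F_0\|\le\eta_0$ and $T$ is a symmetric matrix of any order with $0\preceq T\preceq\eta_0I$. Start* (2.5) *with $r_0=((1,0)^T,s_0)$ and $q_{-1}\perp r_0$, where $\|s_0\|,\|q_{-1}\|\le\eta_0$. Then $\rho_j>0$ and $\|r_j\|\ge\gamma$ for all $j\ge0$.*

*Proof.* Write $r_j=(u_j,s_j)$ and $q_j=(v_j,w_j)$ with $u_j,v_j\in\mathbb R^2$, and put $\ell_j=(v_j,Ju_j)$. Since $u_{j+1}-u_j$ is a multiple of $v_j$,

$$\ell_j=(v_j,Ju_{j+1}),\qquad \ell_{j+1}=\ell_j+\frac{(Fu_{j+1},Ju_{j+1})}{\rho_{j+1}} .\tag{3.2}$$

We also use the identity

$$(v,u)^2+(v,Ju)^2=\|u\|^2\|v\|^2,\qquad u,v\in\mathbb R^2.\tag{3.3}$$

*Step 1: the model iteration.* Suppose that $F=F_0$, $s_0=0$, and $q_{-1}=0$. Then $\ell_0=1/2$. By (3.1), (3.2), and induction, $u_j\neq0$, $\rho_j>0$, and $\ell_j$ is nondecreasing. By Lemma 2.1 and (3.3), the angle between $u_j$ and $u_{j+1}$ has sine $(1+\ell_j^2)^{-1/2}$.

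If $\ell_j$ were bounded, these sines would be bounded away from zero. But then (3.1) and (3.2) would give $u_j^{(1)}/\|u_j\|\to0$, which forces the sines to tend to zero. Hence $\ell_j\to\infty$. Fix $N$ with $\ell_N>150$.

*Step 2: the first $N$ steps.* In the general case the second block enters the scalars in (2.5) only through $(s_j,Ts_j)$ and $\|w_j\|^2$. By induction on $j\le N$, for small $\eta_0$, the vectors $s_j,w_j$ and the deviations of $u_j,v_j$ from the model iteration are $O(\eta_0)$, whatever the order of $T$. In particular, $\rho_0,\dots,\rho_N>0$, and $\|r_N\|$ is bounded below by an absolute constant.

Rescale so that $\|r_N\|=1$, which does not change $\ell_N$, and renumber step $N$ as step $0$. With $\nu=10^{-4}$ and $\eta_0$ small enough we now have

$$\|r_0\|=1,\qquad \ell_0\ge150,\qquad \|s_0\|,\ \|w_0\|,\ \|T\|,\ \|F-F_0\|\le\nu .$$

*Step 3: all later steps.* Put $n_j=j+1000$ and $\|v\|_\Sigma=(v,\Sigma v)^{1/2}$. We prove by induction that

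$$\|v_j\|_\Sigma\ge n_j/8,\qquad \ell_j>0,\qquad \rho_j\ge1/2 .\tag{3.4}$$

For $j=0$ this follows from $\|v_0\|\ge\ell_0$ and (3.1). Assume (3.4) for $j\le k$. Since $\|v\|_\Sigma\le\frac54\|v\|$, we have $\|q_j\|\ge\|v_j\|\ge n_j/10$ for these $j$. Lemma 2.1 gives

$$1\ge\|r_{k+1}\|^2\ge1-\sum_{j\ge0}100/n_j^2\ge0.89 .\tag{3.5}$$

Next we bound the second block. Consider an eigenvector of $T$ with eigenvalue $\lambda\in[0,\nu]$. The corresponding components of $s_j$ and $w_j$ solve the linear recurrence

$$\xi_{j+1}=\xi_j-\|q_j\|^{-2}\omega_j,\qquad \omega_{j+1}=\omega_j+\lambda\xi_{j+1}/\rho_{j+1}.$$

We claim that the two solutions with $(\xi_0,\omega_0)=(1,0)$ and $(1,1)$ satisfy

$$0\le\omega_j/\xi_j\le n_j/1000,\qquad 0<\xi_{j+1}\le\xi_j\qquad(j\le k).$$

Indeed, if $t=\omega_j/\xi_j\in[0,n_j/1000]$, then $\|q_j\|^{-2}t\le1/2$, so $0<\xi_{j+1}\le\xi_j$. For $j<k$ it follows that

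$$0\le\frac{\omega_{j+1}}{\xi_{j+1}}=\frac{t}{1-\|q_j\|^{-2}t}+\frac\lambda{\rho_{j+1}}\le t+\frac{200\,t^2}{n_j^2}+2\nu\le\frac{n_j+1}{1000}.$$

Every solution is a linear combination of these two. Thus $|\xi_{k+1}|$ and $1000|\omega_k|/n_k$ are at most $|\xi_0|+2|\omega_0|$. Summing squares over an orthonormal eigenbasis of $T$ yields

$$\|s_{k+1}\|\le3\nu,\qquad \|w_k\|\le3\nu n_k/1000\le\nu\|v_k\| .$$

Write $u=u_{k+1}$ and $v=v_k$. By (3.5), $0.88\le\|u\|^2\le1$. So $1/2\le\rho_{k+1}\le4/3$ by (3.1). Since $r_{k+1}\perp q_k$,

$$|(v,u)|=|(w_k,s_{k+1})|\le3\nu^2\|v\| .$$

Now (3.2), (3.3), and $\ell_k>0$ give $\ell_k\ge0.9\|v\|\ge90$. Hence $\ell_{k+1}\ge\ell_k-2\nu>0$. Finally, by (3.1),

$$(v,\Sigma Fu)=(v,u)+\tfrac14\ell_k+(v,\Sigma(F-F_0)u)\ge0.22\,\|v\| .$$

The Cauchy–Schwarz inequality gives

$$\|v_{k+1}\|_\Sigma\ge\frac{(v,\Sigma v_{k+1})}{\|v\|_\Sigma}=\|v\|_\Sigma+\frac{(v,\Sigma Fu)}{\rho_{k+1}\|v\|_\Sigma}\ge\|v\|_\Sigma+0.22\cdot\frac34\cdot\frac45\ge\|v\|_\Sigma+\frac18 .$$

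This proves (3.4), so (3.5) holds for all $k$. The lemma follows by undoing the rescaling and using that $\|r_j\|$ is nonincreasing. ∎

**3.3. Adapted deflation.** We now steer A-DEF2 from its prescribed start vector into the trapping region. This takes only $\lceil\log_2(1/\delta)\rceil$ steps, during which little of the error is removed.

THEOREM 3.3. *There are absolute constants $c,C,\kappa_0,\delta_0>0$ with the following property. Let $\kappa\ge\kappa_0$, $0<\delta\le\delta_0$, and $d\in\{\delta,-\delta\}$. Then there are a problem in $\mathcal P(\kappa)$ with*

$$r=1,\qquad n=\lceil\log_2(1/\delta)\rceil+2,\qquad \lambda_n(M^{-1}P_DA)=1,$$

*and a vector $b\ne0$ such that A-DEF2 with $\tilde E^{-1}=(1-d)E^{-1}$ never breaks down and*

$$\|x-x_k\|_A\ge c\,\delta^{C/\sqrt\kappa}\,\|x\|_A\qquad\text{for all }k\ge0 .$$

*Proof.* Let $\eta\le\min\{1/32,\eta_0/4\}$ be a positive absolute constant, to be chosen small enough below. The constants in $O(\cdot)$ do not depend on $\eta$. Put $\kappa_0=8/\eta$, $\delta_0=\min\{1/4,\eta_0\}$, and

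$$m=\lceil\log_2(1/\delta)\rceil\ge2,\qquad \vartheta=1-\sqrt{2/(\eta\kappa)}\in[\tfrac12,1),\qquad \tau=\sqrt{1-\vartheta^2}.$$

*Step 1: the matrices.* Let $e_0,\dots,e_{m-1}$ be the unit vectors of $\mathbb R^m$, and define $L$ by

$$Le_j=e_j-\vartheta e_{j+1}\quad(j\le m-2),\qquad Le_{m-1}=\tau e_{m-1}.$$

Then $\|L\|\le2$. Write $L=L_0\operatorname{diag}(1,\dots,1,\tau)$. We have $\|L_0^{-1}\|\le(1-\vartheta)^{-1}$, and the last row of $L_0^{-1}$ has norm at most $1/\tau$. Hence

$$\|L^{-1}\|^2\le(1-\vartheta)^{-2}+\tau^{-4}\le2(1-\vartheta)^{-2}=\eta\kappa .$$

So $T=\eta L^TL$ has its spectrum in $[1/\kappa,4\eta]$. Let

$$B=\begin{pmatrix}1&\frac12\\ \frac12&1\end{pmatrix}\oplus T,$$

with only the first coordinate coarse. Then (2.1) holds, and $S=1\oplus T$ has largest eigenvalue 1. By (2.3), the A-DEF2 preconditioner is

$$H=F\oplus T,\qquad F=\begin{pmatrix}1&\frac d2\\ \frac12&1\end{pmatrix},\qquad \|F-I\|=\tfrac12,\qquad \|F-F_0\|\le\eta_0 .$$

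We run (2.2) with $H/\eta$, which gives the same $r_j$ and $q_j$. Write

$$r_j=(u_j,s_j),\qquad Ls_j=\vartheta^jg_j,\qquad p_j=(f_j,\vartheta^jh_j),$$

and choose $s_0=L^{-1}e_0$. Then $g_0=h_0=e_0$ and $\|s_0\|=1/\tau$. The first block satisfies

$$f_0=\eta^{-1}Fu_0,\qquad u_{j+1}=u_j-\alpha_jf_j,\qquad f_{j+1}=\eta^{-1}Fu_{j+1}+\beta_jf_j .\tag{3.6}$$

It acts on the second block only through the numbers

$$a_j=\vartheta^{-2j}\eta^{-1}(u_j,Fu_j),\qquad a_j'=\vartheta^{-2j}\|f_j\|^2 .$$

Namely, the remaining equations of (2.2) are

$$
\begin{aligned}
\alpha_j&=\frac{\|g_j\|^2+a_j}{\|h_j\|^2+a_j'},& g_{j+1}&=\vartheta^{-1}(g_j-\alpha_jLh_j),\\
\beta_j&=\vartheta^2\,\frac{\|g_{j+1}\|^2+a_{j+1}}{\|g_j\|^2+a_j},\qquad& h_{j+1}&=L^Tg_{j+1}+\vartheta^{-1}\beta_jh_j .
\end{aligned}\tag{3.7}
$$

We seek $u_0$ such that

$$u_m=\sigma\,(1,0)^T,\qquad \sigma=\eta\,\vartheta^{m-1}/\tau .\tag{3.8}$$

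It will come from a fixed point in the box $\mathcal K$ of all coefficients with

$$\alpha_j\in[\tfrac12,2],\quad \beta_j\in[0,2]\quad(0\le j\le m-2),\qquad \tau^2\alpha_{m-1}\in[\tfrac12,2].$$

*Step 2: the first block for given coefficients.* Fix a point of $\mathcal K$. Every solution of the linear recurrence (3.6) satisfies

$$\|u_j\|\le4\eta\|f_j\|,\qquad \|u_{j+1}\|\ge\tfrac12\alpha_j\|f_j\|\ge\tfrac14\|f_j\|\qquad(0\le j\le m-1).\tag{3.9}$$

The first inequality is clear for $j=0$, and it implies the others because $4\eta\le\alpha_j/2$. For $j\le m-2$ these give

$$\|f_{j+1}\|\ge\Big(\frac1{2\eta}-8\Big)\|u_{j+1}\|\ge\frac{\|u_{j+1}\|}{4\eta},$$

which completes the induction.

By (3.9) the linear map $u_0\mapsto u_m$ is invertible. So (3.8) determines $u_0$, continuously in the coefficients. For this solution (3.9) gives $\|f_{m-1}\|\le4\tau^2\sigma$ and $\|f_j\|\le16\eta\|f_{j+1}\|$. Thus $\|f_j\|\le\tau\vartheta^{m-1}(16\eta)^{m-j}$. With $\mu=(16\eta)^2$ we obtain

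$$0\le a_j\le a_j'\le\tau^2\mu^{m-j}\quad(0\le j\le m-1),\qquad \|u_0\|\le2^{-m}\le\delta .\tag{3.10}$$

*Step 3: the second block for given $a_j,a_j'$.* Insert these numbers into (3.7), and let (3.7) generate new coefficients $\alpha_j,\beta_j$. If all $a_j,a'_j$ were zero, the solution would be

$$
\begin{aligned}
&g_j=h_j=e_j,\qquad \alpha_j=1,\qquad \beta_j=\vartheta^2\qquad(j\le m-2),\\
&g_{m-1}=e_{m-1},\qquad h_{m-1}=\tau e_{m-1},\qquad \alpha_{m-1}=\tau^{-2},\qquad g_m=0 .
\end{aligned}\tag{3.11}
$$

Let $D_j$ be the sum of the distances of $g_j$ and $h_j$ from their values in (3.11). For $j\le m-2$ the denominators in (3.7) equal one at (3.11). Moreover, $\|L\|\le2$ and $\vartheta\ge1/2$. So each of these steps is Lipschitz continuous near (3.11), with an absolute constant and on a neighborhood of absolute size. By (3.10), there is an absolute $\Lambda\ge1$ such that

$$D_{j+1}+|\alpha_j-1|+|\beta_j-\vartheta^2|\le\Lambda\,(D_j+\tau^2\mu^{m-1-j})$$

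whenever the right-hand side is at most one. Choose $\eta$ so that $4\Lambda\mu\le1$. Since $D_0=0$, induction gives

$$D_{j+1}+|\alpha_j-1|+|\beta_j-\vartheta^2|\le2\Lambda\tau^2\mu^{m-1-j}\le\tfrac12\qquad(j\le m-2).\tag{3.12}$$

In particular $D_{m-1}=O(\tau^2\mu)$. Together with (3.10) this shows that

$$\|g_{m-1}\|^2+a_{m-1}=1+O(\mu),\qquad \|h_{m-1}\|^2+a'_{m-1}=\tau^2(1+O(\mu)).\tag{3.13}$$

Hence $\tau^2\alpha_{m-1}=1+O(\mu)$. Also $\beta_j\ge0$ by (3.7). For small $\eta$ the new coefficients therefore lie in $\mathcal K$.

Steps 2 and 3 define a continuous map of $\mathcal K$ into itself. By Brouwer's theorem it has a fixed point. There (3.6) and (3.7) hold with the same coefficients, so they describe the first $m$ steps of PCG from $r_0=(u_0,s_0)$. These steps have $\rho_j>0$ and end with (3.8).

*Step 4: entering the trapping region.* We have $s_m=s_0-\sum_{j<m}\vartheta^j\alpha_jh_j$, and this expression vanishes for the values (3.11). By (3.12), the term with index $j\le m-2$ deviates from its value at (3.11) by

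$$O(\vartheta^j\mu^{m-1-j})=O\big(\vartheta^{m-1}(2\mu)^{m-1-j}\big).$$

By (3.12) and (3.13), the last term deviates by $O(\vartheta^{m-1}\mu/\tau)$. Since $\mu=256\eta^2$, it follows that $\|s_m\|/\sigma=O(\eta)$. Furthermore, by (3.13),

$$\sigma\|q_{m-1}\|=\sigma\|p_{m-1}\|/\rho_{m-1}=\eta\,(1+O(\mu)).$$

Also $q_{m-1}\perp r_m$ by Lemma 2.1. For small $\eta$, Lemma 3.2 thus applies to the start vectors $r_m/\sigma$ and $\sigma q_{m-1}$. So there is no breakdown, and $\|r_k\|\ge\gamma\sigma$ for $k\ge m$. By monotonicity this holds for all $k$.

*Step 5: the right-hand side.* Put $b=x=R^{-1}r_0$, so that A-DEF2 starts with the residual $r_0$. By (3.10),

$$\|x\|\le\|u_0\|/\delta+\|s_0\|\le2/\tau .$$

Since $\vartheta\ge4^{-(1-\vartheta)}$ on $[1/2,1]$ and $m-1\le\log_2(1/\delta)$,

$$\frac{\|r_k\|}{\|x\|}\ge\frac{\gamma\eta}2\,\vartheta^{m-1}\ge\frac{\gamma\eta}2\,\delta^{2(1-\vartheta)} .$$

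This is the assertion with $c=\gamma\eta/2$ and $C=\sqrt{8/\eta}$. ∎

In this example the eigenvalue one already belongs to the deflated spectrum. So $P_BA$ and $M^{-1}P_DA$ have the same (effective) condition number, and the bad scaling discussed in [8, section 4.1] is absent. The failure occurs for both signs of the coarse error.

## 4. Upper bounds for the errors.

In this section we show that the numbers of digits required by Theorems 3.1 and 3.3 are also sufficient, up to constant factors.

**4.1. The symmetric methods.** The bound for balancing in the next proposition is of a known kind (compare [9]) and is included for the comparison.

PROPOSITION 4.1. *Consider a problem in $\mathcal P(\kappa)$ with a one-sided $\delta$-accurate coarse solve. Then deflation satisfies*

$$\|x-x_k\|_A\le\big(3\sqrt{\delta\kappa}+\phi_k(2\kappa)\big)\|x\|_A .$$

*If $\delta\le1/2$, balancing satisfies $\|x-x_k\|_A\le\phi_k(8\kappa)\|x\|_A$.*

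*Proof.* The diagonal blocks of $K_0$ in (2.4) are $\Delta^{1/2}B_{11}\Delta^{1/2}$ and $S$. By interlacing, $\lambda_r(K_0)\le2\delta$ and $\lambda_{r+1}(K_0)\ge1/\kappa$. Let $v=(v_1,v_2)$ be a unit vector in the span of the first $r$ eigenvectors. Then

$$\kappa^{-1/2}\|v_2\|\le\|B^{1/2}(0,v_2)\|\le\|B^{1/2}R^{1/2}v\|+\|B^{1/2}(\Delta^{1/2}v_1,0)\|\le2\sqrt{2\delta}.$$

So $\|R^{1/2}v\|^2\le9\delta\kappa$. Hence the component of $\hat r_0=R^{1/2}x$ in this span has norm at most $3\sqrt{\delta\kappa}\,\|x\|$. The Chebyshev polynomial in $\Pi_k$ for $[1/\kappa,2]$ is bounded by $\phi_k(2\kappa)$ on that interval and by one on $[0,2]$. This gives the first bound.

For balancing we have $H\preceq2I$, and every $v=(v_1,v_2)$ satisfies

$$(v,Hv)\ge\|B^{1/2}Rv\|^2+\tfrac12\|v_1\|^2,\qquad \kappa^{-1/2}\|v_2\|\le\|B^{1/2}Rv\|+\tfrac1{\sqrt2}\|v_1\| .$$

Thus $\|v\|^2\le(2+2\kappa)(v,Hv)$, and the condition number of $H$ is at most $8\kappa$. ∎

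**4.2. The nonsymmetric methods.** Here the minimization property of CG is not available. As in the work of Paige [11] and Greenbaum [3] on rounding errors, we use local relations that survive a perturbation. Their unperturbed versions are classical [4]. The essential point is a bound for $\sum\sqrt{\alpha_j}$, which controls both the number of steps and the growth of the coarse component.

For $\kappa\ge1$ and $0<\varepsilon\le1/2$ put

$$\Theta=\sqrt\kappa\,\log_2(1/\varepsilon),\qquad X=\kappa/\varepsilon .$$

Then $1\le\Theta\le X$ and $2\le X\le2^{3\Theta}$.

LEMMA 4.2. *There is an absolute constant $C_0$ with the following property. Let $\hat H$ be symmetric with spectrum in $[1/\kappa,2]$. Suppose that* (2.2), *with any matrix $H$, has produced $r_0,\dots,r_k$, where $k\le11\Theta$ and*

$$\varepsilon\le\|r_j\|\le1,\qquad \|(H-\hat H)r_j\|\le X^{-C_0}\qquad(0\le j\le k).$$

*Then $\rho_j>0$ and $\alpha_j\ge1/3$ for $j\le k$, and $\beta_j\le3\alpha_j$ for $j<k$. Moreover,*

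$$\sum_{j=0}^k\frac1{\rho_j}\le2X^2,\qquad \sum_{j=0}^k\sqrt{\alpha_j}\le6\Theta,\qquad k+1\le11\Theta .$$

*Proof.* For large $C_0$ we have $\varepsilon^2/(2\kappa)\le\rho_j\le3$ and $\|Hr_j\|\le3$. By (2.5) and Lemma 2.1, $1\le\|q_j\|\le X^{O(1)}$. We write $\approx$ for equality up to an error $X^{O(1)-C_0}$, where the $O(1)$ does not depend on $C_0$. A sum of $k+1$ such errors has the same form. Put $\Phi_j=\sum_{i\le j}1/\rho_i$.

From (2.5), Lemma 2.1, and $\hat H^{-1}Hr_j\approx r_j$ we get

$$(q_j,\hat H^{-1}q_j)\approx(q_{j-1},\hat H^{-1}q_{j-1})+1/\rho_j .$$

Summation gives $(q_j,\hat H^{-1}q_j)\approx\Phi_j$. Consequently, for $j<k$,

$$(r_{j+1},\hat H^{-1}q_{j+1})-(r_j,\hat H^{-1}q_j)\approx\frac{\|r_{j+1}\|^2}{\rho_{j+1}}-\frac{\Phi_j}{\|q_j\|^2}=\|r_{j+1}\|^2\Phi_{j+1}-\|r_j\|^2\Phi_j .$$

Since $(r_0,\hat H^{-1}q_0)\approx\|r_0\|^2\Phi_0$, summation gives $(r_j,\hat H^{-1}q_j)\approx t_j$, where $t_j=\|r_j\|^2\Phi_j$. By the Cauchy–Schwarz inequality,

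$$t_j^2\approx(r_j,\hat H^{-1}q_j)^2\le\kappa\|r_j\|^2(q_j,\hat H^{-1}q_j)\approx\kappa t_j .$$

For large $C_0$ we conclude that $t_j^2\le\kappa t_j+1$, and so

$$\|r_j\|^2\Phi_j\le2\kappa\qquad(j\le k).\tag{4.1}$$

In particular $\Phi_k\le2X^2$.

Next let $\chi_j=\rho_j(q_j,q_{j-1})$, so that $\chi_0=0$. Equations (2.5) and Lemma 2.1 give the exact relations

$$\chi_j=\|q_j\|^2(r_{j+1},Hr_j),\qquad \chi_{j+1}=\|q_j\|^2(Hr_{j+1},r_j).$$

Since $\hat H$ is symmetric, $\chi_{j+1}\approx\chi_j$ for $j<k$. Hence $\chi_j\approx0$ for $j\le k$. Using $\|\hat Hr_j\|^2\le2(r_j,\hat Hr_j)$ we obtain, for large $C_0$,

$$\rho_j\|q_j\|^2+\rho_j\|q_{j-1}\|^2=\|Hr_j\|^2/\rho_j+2\chi_j\le3 .$$

The first term on the left is $1/\alpha_j$. For $j\ge1$ the second is $\beta_{j-1}/\alpha_{j-1}$. This proves the bounds on $\alpha_j$ and $\beta_j$.

Finally, group the indices $j\le k$ by the integer $i\ge0$ with $2^{-i-1}<\|r_j\|\le2^{-i}$. Within one group, $\sum\|q_j\|^{-2}\le4^{-i}$ by Lemma 2.1, and $\sum1/\rho_j\le2\kappa\,4^{i+1}$ by (4.1). Since $\sqrt{\alpha_j}=\|q_j\|^{-1}\rho_j^{-1/2}$, the group contributes at most $\sqrt{8\kappa}$ to $\sum\sqrt{\alpha_j}$. There are at most $2\log_2(1/\varepsilon)$ groups. Hence $\sum\sqrt{\alpha_j}\le6\Theta$, and $k+1\le6\sqrt3\,\Theta\le11\Theta$. ∎

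THEOREM 4.3. *There is an absolute constant $C_1$ with the following property. Consider a problem in $\mathcal P(\kappa)$ with a $\delta$-accurate coarse solve, not necessarily one-sided, and let $0<\varepsilon\le1/2$. Suppose that*

$$\delta\le\varepsilon^{C_1\sqrt\kappa}\quad\text{for A-DEF2},\qquad\qquad \delta\le(\varepsilon/\kappa)^{C_1}\quad\text{for reduced balancing}.$$

*Then, for every $b$, the method reaches without breakdown an iterate with*

$$\|x-x_k\|_A\le\varepsilon\|x\|_A,\qquad k\le11\sqrt\kappa\,\log_2(1/\varepsilon).$$

*Proof.* Let $\|x\|=1$ and $\hat H=I\oplus S$. By Lemma 2.1, $\|r_j\|\le1$. Let $u_j$ and $f_j$ consist of the first $r$ components of $r_j$ and $p_j$, so that $\|u_0\|\le\delta$. From (2.1) we have $\|G\|\le\|B-I\|\le1$. For both methods (2.3) then gives

$$\|(H-\hat H)r_j\|\le2(\delta+\|u_j\|).\tag{4.2}$$

If $\|r_0\|\le\varepsilon$, there is nothing to prove. Otherwise the hypotheses of Lemma 4.2 hold for $k=0$, provided $C_1$ is large. Suppose that they hold for some $k$. Then $r_{k+1}$ is defined and $k+1\le11\Theta$. We show that

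$$2(\delta+\|u_{k+1}\|)\le X^{-C_0}.\tag{4.3}$$

By (4.2) it then follows that either $\|r_{k+1}\|\le\varepsilon$ or the hypotheses hold for $k+1$. Since the index cannot exceed $11\Theta$, this proves the theorem.

For A-DEF2 the first block of $Hr_j$ differs from $u_j$ by at most $\delta$ in norm. Put $\psi_j=\delta+\|u_j\|+\|f_j\|$, so that $\psi_0\le4\delta$. By Lemma 4.2,

$$
\begin{aligned}
\delta+\|u_{j+1}\|&\le\delta+\|u_j\|+\alpha_j\|f_j\|\le3\alpha_j\psi_j&&(j\le k),\\
\|f_{j+1}\|&\le\delta+\|u_{j+1}\|+\beta_j\|f_j\|\le6\alpha_j\psi_j&&(j<k).
\end{aligned}
$$

Since $9\alpha\le\exp(3\sqrt\alpha)$ for $\alpha\ge0$,

$$\delta+\|u_{k+1}\|\le4\delta\prod_{j=0}^k(9\alpha_j)\le4\delta\,e^{18\Theta}.$$

As $\delta\le2^{-C_1\Theta}$ and $X\le2^{3\Theta}$, this implies (4.3) for large $C_1$.

For reduced balancing the first block of $Hr_j$ has norm at most $2\delta$. By (2.5) and Lemma 4.2, the first block of $q_j$ has norm at most $4\delta X^2$ for $j\le k$. Since $\sum_{j\le k}\|q_j\|^{-2}\le1$, we get $\|u_{k+1}\|\le\delta+4\delta X^2$. As $\delta\le X^{-C_1}$, this again implies (4.3) for large $C_1$. ∎

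## 5. A robust method with one coarse solve.

Each of the three methods with one coarse solve per step needs more coarse accuracy as $\kappa$ grows or $\varepsilon$ decreases. We show that the single coarse solve is not the cause.

CORRECTED DEFLATION for $Ax=b$.

$$
\begin{aligned}
&\tilde x_0:=0,\quad y_0:=\tilde Qb,\quad r_0:=b-Ay_0,\quad p_0:=z_0:=M^{-1}r_0+y_0\\
&\text{for } j=0,1,\dots\\
&\qquad t_j:=\tilde QAp_j,\qquad w_j:=Ap_j-At_j,\qquad \alpha_j:=(r_j,z_j)/(w_j,p_j)\\
&\qquad \tilde x_{j+1}:=\tilde x_j+\alpha_jp_j,\qquad y_{j+1}:=y_j-\alpha_jt_j,\qquad r_{j+1}:=r_j-\alpha_jw_j\\
&\qquad z_{j+1}:=M^{-1}r_{j+1}+y_{j+1}\\
&\qquad \beta_j:=(r_{j+1},z_{j+1})/(r_j,z_j),\qquad p_{j+1}:=z_{j+1}+\beta_jp_j\\
&\text{end}
\end{aligned}
$$

The approximate solution is $x_j=\tilde x_j+y_j$. Without the term $y_j$ in $z_j$, this algorithm is deflation. The extra work per step is two vector updates, plus one product with $Z$ if deflation is implemented with a stored matrix $AZ$.

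We have $z_j=(M^{-1}\tilde P+\tilde Q)(b-A\tilde x_j)$, so the preconditioner is the one called A-DEF1 in [13]. The difference lies in the inner products, which are taken with respect to $\tilde PA$ instead of $A$. The idea of making a block triangular preconditioner self-adjoint by building the inner product from the error of an inner solver is due to Bramble and Pasciak [2].

THEOREM 5.1. *Let $A$ and $M$ be SPD, and let the coarse solve be one-sided and $\delta$-accurate. Put*

$$\lambda_-=\lambda_{r+1}(M^{-1}P_DA),\qquad \lambda_+=\max\{1,\lambda_n(M^{-1}A)\}.$$

*Then corrected deflation does not break down before it reaches the solution, and*

$$\|x-x_k\|_A\le\phi_k\!\left(\frac{\lambda_+^2}{(1-\delta)\lambda_-}\right)\|x\|_A .$$

*If $\tilde E=E$, its iterates $x_k$ are those of deflation.*

*Proof.* In the normal form, induction gives

$$y_j=(I-R)(x-\tilde x_j),\qquad r_j=R(x-\tilde x_j)=x-x_j,\qquad w_j=Rp_j .$$

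Put $\hat r_j=R^{1/2}(x-\tilde x_j)$, $\hat p_j=R^{1/2}p_j$, and

$$K=R^{1/2}BR^{1/2}+I-R .$$

Then $R^{1/2}z_j=K\hat r_j$, $(r_j,z_j)=(\hat r_j,K\hat r_j)$, and $(w_j,p_j)=\|\hat p_j\|^2$. So $\hat r_j$ and $\hat p_j$ satisfy (2.2) with the symmetric preconditioner $K$. We have $\|x-x_k\|\le\|\hat r_k\|$ and $\|\hat r_0\|\le\|x\|$. It therefore suffices to bound the spectrum of $K$.

Clearly $K\preceq\lambda_+R+I-R\preceq\lambda_+I$. Let $W=(I-B/\lambda_+)^{1/2}$ and $P=0\oplus I$, so that $R\preceq\delta I+(1-\delta)P$. Then

$$\|R^{1/2}W^2R^{1/2}\|=\|WRW\|\le\delta+(1-\delta)\|PW^2P\|=1-(1-\delta)\lambda_-/\lambda_+ .$$

Since $\lambda_+\ge1$,

$$K\succeq I-R^{1/2}W^2R^{1/2}\succeq(1-\delta)(\lambda_-/\lambda_+)\,I .$$

This proves the bound and excludes breakdown.

If $\Delta=0$, then $K=I\oplus S$ and $K_0=0\oplus S$ agree on the invariant subspace $\operatorname{Im}P$, which contains $\hat r_0$. By (2.4) the iterates are those of deflation. ∎

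If $M\succeq A$, the argument of $\phi_k$ is the condition number of the exact balanced matrix $P_BA$ divided by $1-\delta$. On $\mathcal P(\kappa)$ it is at most $4\kappa/(1-\delta)$. A $\delta$-accurate solve with known $\delta$ can always be made one-sided, since $(1+\delta)\tilde E$ is one-sided and $2\delta/(1+\delta)$-accurate.

We can now compare all five methods. Call $\delta\le1/2$ *sufficient* for a method at $(\kappa,\varepsilon)$ if there is an $N$ with the following property: for every problem in $\mathcal P(\kappa)$, every one-sided $\delta$-accurate coarse solve, and every $b$, the method reaches $\|x-x_k\|_A\le\varepsilon\|x\|_A$ for some $k\le N$. Let $\delta^*$ be the supremum of the sufficient $\delta$.

COROLLARY 5.2. *There is an absolute constant $\varepsilon_0>0$ such that, for $\kappa\ge\kappa_0$ and $0<\varepsilon\le\varepsilon_0$, the number $\log(1/\delta^*)$ is given up to absolute constant factors by the following table.*

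| Method | Coarse solves per step | $\log(1/\delta^*)$ |
|---|---|---|
| Balancing | 2 | $1$ |
| Deflation | 1 | $\log(\kappa/\varepsilon)$ |
| Reduced balancing | 1 | $\log(\kappa/\varepsilon)$ |
| A-DEF2 | 1 | $\sqrt\kappa\,\log(1/\varepsilon)$ |
| Corrected deflation | 1 | $1$ |

*Proof.* Proposition 4.1 and Theorem 5.1 give $\delta^*=1/2$ in the first and last rows.

In the second and third rows, Theorem 3.1 gives $\delta^*\le2\varepsilon/\sqrt\kappa\le\sqrt{\varepsilon/\kappa}$ for $\varepsilon\le1/4$. Proposition 4.1 and Theorem 4.3 give $\delta^*\ge\varepsilon^2/(36\kappa)$ and $\delta^*\ge(\varepsilon/\kappa)^{C_1}$, respectively.

For A-DEF2, Theorem 4.3 gives $\delta^*\ge\varepsilon^{C_1\sqrt\kappa}$. Put $\delta_1=\varepsilon^{\sqrt\kappa/(2C)}$. If $\varepsilon_0$ is small, then $\delta_1\le\delta_0$ and $c\,\delta_1^{C/\sqrt\kappa}=c\sqrt\varepsilon>\varepsilon$. Hence $\delta^*\le\delta_1$ by Theorem 3.3. ∎

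## 6. Conclusions.

We considered five two-level PCG methods whose iterates coincide for exact coarse solves. On the class (1.1), for large $\kappa$, small $\varepsilon$, and fixed one-sided approximations of the coarse matrix, we determined up to constant factors how many correct digits each method needs in the worst case.

Deflation and reduced balancing need order $\log(\kappa/\varepsilon)$ digits. This proves the sensitivity reported in [8] and also limits it. A-DEF2 needs order $\sqrt\kappa\log(1/\varepsilon)$ digits, whether or not the solve is one-sided, and with fewer digits it can stagnate permanently. Corrected deflation, like balancing, keeps the CG rate with a fixed coarse accuracy, and it uses one coarse solve per step.

These are worst-case results in exact arithmetic. We have not examined whether discretized differential equations with standard preconditioners come close to the example of Theorem 3.3, or how corrected deflation behaves under rounding errors.

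## REFERENCES

[1] H. Bouwmeester, A. Dougherty, and A. V. Knyazev, *Nonsymmetric multigrid preconditioning for conjugate gradient methods*, arXiv:1212.6680.

[2] J. H. Bramble and J. E. Pasciak, *A preconditioning technique for indefinite systems resulting from mixed approximations of elliptic problems*, Math. Comp., 50 (1988), pp. 1–17.

[3] A. Greenbaum, *Behavior of slightly perturbed Lanczos and conjugate-gradient recurrences*, Linear Algebra Appl., 113 (1989), pp. 7–63.

[4] M. R. Hestenes and E. Stiefel, *Methods of conjugate gradients for solving linear systems*, J. Res. Nat. Bur. Standards, 49 (1952), pp. 409–436.

[5] K. Kahl and H. Rittich, *The deflated conjugate gradient method: Convergence, perturbation and accuracy*, Linear Algebra Appl., 515 (2017), pp. 111–129.

[6] J. Mandel, *Balancing domain decomposition*, Comm. Numer. Methods Engrg., 9 (1993), pp. 233–241.

[7] R. Nabben and C. Vuik, *A comparison of deflation and coarse grid correction applied to porous media flow*, SIAM J. Numer. Anal., 42 (2004), pp. 1631–1647.

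[8] R. Nabben and C. Vuik, *A comparison of deflation and the balancing preconditioner*, SIAM J. Sci. Comput., 27 (2006), pp. 1742–1759.

[9] F. Nataf, *Mathematical analysis of robustness of two-level domain decomposition methods with respect to inexact coarse solves*, arXiv:1912.13225.

[10] R. A. Nicolaides, *Deflation of conjugate gradients with applications to boundary value problems*, SIAM J. Numer. Anal., 24 (1987), pp. 355–365.

[11] C. C. Paige, *Accuracy and effectiveness of the Lanczos algorithm for the symmetric eigenproblem*, Linear Algebra Appl., 34 (1980), pp. 235–258.

[12] M. J. D. Powell, *Restart procedures for the conjugate gradient method*, Math. Programming, 12 (1977), pp. 241–254.

[13] J. M. Tang, R. Nabben, C. Vuik, and Y. A. Erlangga, *Comparison of two-level preconditioners derived from deflation, domain decomposition and multigrid methods*, J. Sci. Comput., 39 (2009), pp. 340–370.

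[14] A. Toselli and O. Widlund, *Domain Decomposition Methods: Algorithms and Theory*, Springer Ser. Comput. Math. 34, Springer-Verlag, Berlin, 2005.

[15] T. Zhao, *A spectral analysis of subspace enhanced preconditioners*, arXiv:1304.2010.
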